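# Congestion Barriers and Exponential Migration Times for VNF Service Chains on Unit-Capacity Servers with Random Link Loads

Claude

*Autonomous unpublished manuscript*

Abstract—**A virtualized network function (VNF) service chain is relocated a few instances at a time, so it must carry traffic in every intermediate placement. We ask how congested these placements must be, and how many are needed. We study a chain of $I$ VNFs on $U\to\infty$ servers, where each server holds one instance, link loads are independent and uniform on $[0,1]$, and at most $M$ instances migrate per time slot. Only links of load at most $U^{-a+o(1)}$ may be used. For one instance per VNF and fixed $I\ge 2M+2$, there are three phases. If $2M/(2M+1)<a<1$, the inner VNFs of almost every admissible placement can never move. If $a<M/(M+1)$, all admissible placements are within $O(I^2)$ slots of each other. In between, they are all mutually reachable, but the number of slots is exponential in $I$. We bound the base of the exponential throughout this phase and determine it exactly at an infinite sequence of load levels. For $M=1$, we also locate the three phases for any fixed number of instances per VNF under proportional routing.**

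## I. Introduction

Network Function Virtualization (NFV) runs firewalls, load balancers and similar functions as software on ordinary servers. An operator can therefore move a service chain when a server must be drained or a better location is found. Migration disturbs the service, so only a few instances are moved at once.

Wang, Wu, Le and Lau [1] model this by allowing at most $M$ migrations per time slot. They measure a placement by its most congested link, background traffic included, and compare their learning algorithm with the best placement reachable in one slot. A longer move passes through mixed placements, in which the instances that have moved exchange traffic with those that have not. This raises the following problem:

*If at most $M$ instances migrate per time slot, how much congestion must a service chain accept in order to move between good placements, and how long does the move take?*

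There are two difficulties. (i) A VNF with no acceptable move may acquire one after its neighbors have moved, so all preparatory moves must be considered. (ii) A schedule may reuse servers and links, even at different positions of the chain, so its moves cannot be counted as independent random events.

We treat servers that hold one instance each and links with independent uniform loads. The results hold with high probability as the number $U$ of servers grows. The first three assume one instance per VNF and a fixed chain length $I\ge 2M+2$.

▷ We locate the congestion barrier. An optimal placement uses links of load at most $U^{-I/(I-1)+o(1)}$. Moving its middle VNF requires a link of load $U^{-2M/(2M+1)+o(1)}$, however many slots are spent. Within a logarithmic factor above this level, all admissible placements are mutually reachable.

▷ We show that migration just above the barrier is exponentially slow. Cap the loads at $U^{-a+o(1)}$. For $M/(M+1)<a<2M/(2M+1)$, the middle VNF of almost every admissible placement cannot move for $\Omega(\rho^{I/2})$ slots, where $\rho>1$ solves
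$$\rho^{-1}+\dots+\rho^{-M}=2M+1-\frac1{1-a}.$$

▷ We give a recursive algorithm, for known loads, that matches this bound up to a constant factor at infinitely many caps for every $M$. For example, with $M=1$ and cap $U^{-3/5}\log U$, migration takes $\Theta(2^{I/2})$ slots. For $a<M/(M+1)$, a variant takes $O(I^2)$ slots.

▷ For $M=1$, $I\ge4$ and $x$ instances per VNF, we show that the phase boundaries are $a=1/(2x)$ and $a=(x+1)/(x(x+2))$.

Sec. II reviews earlier work and Sec. III gives the model. Sec. IV treats one instance per VNF, and Sec. V treats scaled chains. Sec. VI discusses the scope of the results, and Sec. VII concludes.

## II. Related Work

The migration budget, the congestion objective and proportional routing are taken from [1], which does not study reachability under a congestion cap. Recent work on bandits with local moves [2] [3] bounds regret. In traffic engineering, SWAN [4] uses spare capacity to update splittable flows without congestion.

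The closest combinatorial problem is shortest path reconfiguration, where a path changes one vertex at a time. Kamiński *et al.* [5] construct graphs on which this takes exponentially many steps, and Bonsma [6] proves that reachability is PSPACE-complete. Gajjar *et al.* [7] extend both results to steps that change several consecutive vertices. Wrochna [8] proves PSPACE-completeness for walks in a fixed digraph. These lower bounds use specially built graphs. We show that exponential migration time occurs in a random graph, from almost every starting path, over an interval of density exponents whose endpoints we determine. We know of no earlier result of this kind for paths.

Connectivity thresholds for other random reconfiguration problems are studied in [9] [10]. Li and Schramm [11] use the scarcity of short cycles to prove an overlap gap for near-shortest paths in random graphs. Our freezing argument (Theorem 2) rests on the same observation. The exponential lower bound is inspired by Babson *et al.* [12], who derive hyperbolicity of random complexes from the sparsity of their small subcomplexes, but our proof uses no topology. The upper bounds use Janson's inequality [13] as in Spencer's work on extension statements [14].

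## III. Problem Model

### A. System Model

There are $U$ servers, with a directed link $uv$ for each ordered pair of distinct servers. Each server has room for one instance, as in the hardness proof of [1]. The chain consists of VNFs $1,\dots,I$, each with $x$ instances, and the flow rate on every hop is $\alpha$. A *placement* assigns the instances to distinct servers. Under proportional routing, it *uses* all $x^2$ links from the servers of VNF $c$ to those of VNF $c+1$, and sends $\alpha/x^2$ along each.

Link $uv$ has mean background load $\bar l_{uv}$. In [1] these means are arbitrary constants. Here they are drawn once, independently and uniformly from $[0,1]$. The *level* of a placement is the largest load of a link that it uses. We assume $\alpha/x^2\ge1$. The congestion objective of [1], evaluated at the mean loads, is then $\alpha/x^2$ plus the level.

### B. Problem Formulation

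Fix a cap $p$. A link is *light* if its load is at most $p$, so links are light independently with probability $p$. A placement is light if it uses only light links.

A *schedule* of $t$ slots is a sequence of $t+1$ placements, with at most $M$ instances changing server in each step. This is constraint (8) of [1] when the instance counts are constant. A schedule is light if all its placements are. The *migration time* $D(p)$ is the least $t$ such that any two light placements are joined by a light schedule of at most $t$ slots. It is infinite if some pair cannot be joined.

Unless stated otherwise, $I,M,x$ are fixed and $U\to\infty$. "With high probability" (w.h.p.) means with probability $1-o(1)$. Constants in bounds on the number of slots do not depend on $I$, while constants in probability estimates may. Reversing all links and the order of the VNFs preserves the model. We call this *mirroring*.

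A statement holds for a *typical start* if it holds w.h.p. for a fixed placement $P$, conditioned on $P$ being light. If $Up^x\ge\log^2U$, it then holds w.h.p. for all but an $o(1)$ fraction of the light placements. Indeed, by the Chernoff bound, every $x$ servers have $(1+o(1))Up^x$ common light out-neighbors. So the number of light placements is $1+o(1)$ times its mean, and Markov's inequality bounds the number of exceptions.

| Symbol | Meaning |
|---|---|
| $U$, $I$ | # of servers, # of VNFs |
| $x$, $M$ | # of instances per VNF, # of migrations per slot |
| $m$ | the middle VNF, $\lceil I/2\rceil$ |
| $p$, $d$ | the cap, and $d=Up$ |
| $a$ | the exponent in $p=U^{-a+o(1)}$, with $0<a<1$ |
| $r$ | $1/(1-a)$, so that $d=U^{1/r+o(1)}$ |
| $\delta$ | $2M+1-r$ |

TABLE I: NOTATION

## IV. Migration with One Instance per VNF

In this section $x=1$ and $I\ge2M+2$. A placement is a directed path $P=(P_1,\dots,P_I)$. Note that
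$$\frac{M}{M+1}<a<\frac{2M}{2M+1}\tag{1}$$
is equivalent to $0<\delta<M$. For such $\delta$, let $\rho(\delta)>1$ be the unique positive solution of
$$\rho^{-1}+\dots+\rho^{-M}=\delta.\tag{2}$$

### A. Freezing below the Barrier

Given a start $P$, call a server or link *new* if $P$ does not use it. An *extension* is a set $H$ of new light links such that $P\cup H$ is connected when directions are ignored. Write $e(H)$ for its number of links, $n(H)$ for its number of new servers, and $b(H)=e(H)-n(H)$. Thus $b(H)$ is the number of independent cycles of $P\cup H$.

**Lemma 1.** *The following hold for a typical start.*

*(a) If $d^{2M+1}=o(U)$, no extension has $e\le2M+1$ and $b\ge1$.*

*(b) Let $d=U^{1/r+o(1)}$, fix $1\le r'<r$, and put $\eta=(1-r'/r)/4$. Every extension with $e\le U^\eta$ has $e\ge r'b$. This remains true if $I$ grows with $I=U^{o(1)}$.*

*Proof:* An extension consists of a forest of $n$ links rooted on $P$, and $b$ further links. With the roots merged, the forest has at most $4^n$ shapes. There are at most $I^n$ ways to attach it to $P$, $2^n$ ways to direct it and $U^n$ ways to choose its servers. The further links can be chosen in at most $(n+I)^{2b}$ ways. Multiplying by $p^e$, the expected number of extensions with given $e$ and $b$ is at most
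$$(8Id)^e\left(\frac{(n+I)^2}{U}\right)^b.$$
In (a) this is $o(1)$ for each of finitely many pairs $(e,b)$. In (b), if $e\le U^\eta$ and $e<r'b$, it is at most
$$U^{(r'/r+2\eta-1+o(1))b}\le U^{-\eta b}.$$
The sum over $b\ge1$ and $e<r'b$ is $o(1)$. ■

**Theorem 2.** *Let $p=o(U^{-2M/(2M+1)})$. From a typical start, no light schedule of any length moves any of the VNFs $M+1,\dots,I-M$.*

*Proof:* Consider the first step that moves such a VNF $i$. The maximal run of consecutive VNFs that contains $i$ and moves in this step has at most $M$ members, so it contains neither VNF 1 nor VNF $I$. The two VNFs bordering the run stay in place. The placements before and after the step therefore contain distinct light paths, of at most $M+1$ links each, between the same two servers.

Since $I\ge2M+2$, VNF $i$ has a neighbor among $M+1,\dots,I-M$. Neither has moved before this step, so the earlier path contains a link of $P$. The new links of the two paths thus form an extension with $e\le2M+1$. The two paths contain a cycle, so $b\ge1$. This contradicts Lemma 1(a). ■

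### B. A Lower Bound on the Migration Time

In the range (1), the middle VNF can move, but its neighbors must first be brought into position, and so must theirs. We measure this work by counting independent cycles among the links used from position $j$ toward the middle. The count grows geometrically as $j$ decreases. Each server and link is counted once, which allows for arbitrary reuse. The following lemma is deterministic.

**Lemma 3.** *Let $0<\delta'<M$ and $i<h$. Suppose that a light schedule of $t$ slots from $P$ moves VNF $i$ and never moves VNF $h$. If every extension with at most $2Mt$ links has $e\ge(2M+1-\delta')b$, then*
$$2Mt\ge\rho(\delta')^{\,i-2M}.$$

*Proof:* For $j\ge1$, let $V_j$ be the set of new servers that at some time host a VNF $c$ with $j\le c<h$. Let $E_j$ be the set of new links that at some time join VNF $c$ to VNF $c+1$, for such a $c$. Both sets shrink as $j$ increases. Each migration changes at most two hops, so $|E_1|\le2Mt$. Since VNF $h$ stays on $P_h$,
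$$\text{a link in }E_j\text{ has its tail in }V_j\cup P\text{ and its head in }V_{j+1}\cup P.\tag{3}$$

The *depth* of $v\in V_1$ is the largest $j$ with $v\in V_j$. For a server $v$ of depth $j$, choose a time when it hosts VNF $j$, and call its outgoing link at that time its *parent link*. By (3), this link lies in $E_j\setminus E_{j+1}$ and leads to a deeper server or to $P$. Call the other links of $E_1$ *chords*. Then
$$b_j:=|E_j|-|V_j|$$
is the number of chords in $E_j$. In particular, $b_1\ge b_2\ge\dots\ge0$.

*Step 1: new servers force cycles.* We claim that, for $j\ge1$,
$$|V_{j+M}|\le b_j+\dots+b_{j+M-1}.\tag{4}$$
Form a multigraph $W$ with a vertex $*$, and a vertex $(v,s)$ for each $0\le s\le M$ and $v\in V_{j+s}$. For $v\in P$, let $(v,s)$ mean $*$. For each $0\le s<M$ and $uv\in E_{j+s}$, join $(u,s)$ to $(v,s+1)$. These vertices exist by (3).

We show that $W$ is connected. Parent links lead from every vertex to $*$ or to some $(v,M)$. Such a server $v$ hosts, at some time, a VNF $c$ with $j+M\le c<h$. Let $w_\tau$ be the server of VNF $c$ at time $\tau$.

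Between times $\tau$ and $\tau+1$, one of the $M+1$ VNFs $c-M,\dots,c$ stays in place. Suppose it is VNF $c-M+s$, on server $z$. At both times, for $s\le s'<M$, the hop leaving VNF $c-M+s'$ uses a link of $E_{j+s'}$ or a link of $P$. Both ends of a link of $P$ correspond to $*$. So $W$ has walks from $(z,s)$ to both $(w_\tau,M)$ and $(w_{\tau+1},M)$. As $(w_0,M)=*$, every $(w_\tau,M)$ is connected to $*$, including $(v,M)$.

Counting the edges and vertices of the connected multigraph $W$ gives
$$\sum_{s=0}^{M-1}|E_{j+s}|\ge\sum_{s=0}^{M}|V_{j+s}|,$$
which is (4).

*Step 2: these cycles fit in a small extension.* Let $H$ consist of the chords in $E_j$, together with the paths of parent links from their new endpoints to $P$. Then $H\subseteq E_j$ is an extension with $b(H)=b_j$.

Fix $0\le s<M$. Depth increases strictly along a path of parent links. So each chord endpoint contributes at most one server of depth $j+s$ to $H$, and it contributes none if it lies in $V_{j+s+1}\cup P$. By (3), this excludes the tails of the chords in $E_{j+s+1}$ and the heads of the chords in $E_{j+s}$. Hence $H$ has at most $2b_j-b_{j+s}-b_{j+s+1}$ servers of depth $j+s$.

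All its other new servers lie in $V_{j+M}$. Summing over $s$ and using (4),
$$n(H)\le2Mb_j-(b_{j+1}+\dots+b_{j+M}).$$
The hypothesis gives $n(H)=e(H)-b_j\ge(2M-\delta')b_j$. Therefore
$$\delta'b_j\ge b_{j+1}+\dots+b_{j+M}.\tag{5}$$

*Step 3: solving the recurrence.* The lemma is trivial if $i\le2M$, so assume $i>2M$. Let $i'\ge i$ be the largest index below $h$ of a VNF that moves. When it leaves $P_{i'}$, it uses a new link into $P_{i'+1}$. Hence, by (4),
$$1\le|E_i|=b_i+|V_i|\le(M+1)b_{i-M}.$$
So $b_j\ge1$ for all $j\le i-M$. It follows that
$$b_j\ge\rho(\delta')^{\,i-2M+1-j}\qquad(1\le j\le i-M).$$
For the $M$ largest values of $j$, the right side is at most 1. The other values follow by downward induction from (5) and (2). Finally, $2Mt\ge|E_1|\ge b_1$. ■

**Theorem 4.** *Let $p=U^{-a+o(1)}$ with $a$ in the range (1). From a typical start, every light schedule that moves VNF $m$ takes at least*
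$$\frac{1}{4M}\,\rho(\delta)^{\,I/2-3M}$$
*slots. If $I$ is allowed to grow with $I=U^{o(1)}$, then for each fixed $\delta'\in(\delta,M)$ there is $\eta>0$ such that it takes at least*
$$\frac1{2M}\min\left\{U^\eta,\ \rho(\delta')^{\,I/2-3M}\right\}\tag{6}$$
*slots.*

*Proof:* Apply Lemma 1(b) with $r'=2M+1-\delta'$. Stop the schedule after the first step, say step $t$, that moves one of the $M+1$ VNFs $m,\dots,m+M$. One of them, $i$, has now moved, and another, $h$, has never moved. We may assume $2Mt\le U^\eta$.

If $i<h$, apply Lemma 3 with $i\ge I/2$. Otherwise apply it to the mirrored schedule, where the moving VNF has index $I+1-i\ge I/2-M$. This proves (6). For fixed $I$, take $\delta'$ close enough to $\delta$ and use the continuity of $\rho$. ■

In particular, a chain whose length is a large constant times $\log U$ needs $U^{\Omega(1)}$ slots to move its middle VNF once.

### C. A Recursive Migration Algorithm

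Let $P$ and $Q$ be placements with no common server. Start from a fixed partition of the servers into $I$ nearly equal parts, and transfer $P_c$ and $Q_c$ to part $c$, for every $c$. Call the resulting parts *pools* $B_1,\dots,B_I$. At most $U^{2I}$ systems of pools arise in this way. We keep VNF $c$ in $B_c$, so two instances never compete for a server.

For $c>M$, a *fork* for $w,w'\in B_c$ is a pair of light paths through $B_{c-M},\dots,B_c$ that start at one server and end at $w$ and $w'$. A chain lying on one branch can change to the other in a single slot, provided $w$ and $w'$ both have light links to the next VNF. For $v\in B_{c+1}$, let $L(v)$ be the graph on the light in-neighbors of $v$ in $B_c$, where two are adjacent if they have a fork.

Alg. 1 walks VNF $c$ along a path in $L(v)$. Before each move, it recursively places the preceding $M$ VNFs on the required fork.

**Algorithm 1:** Switch$(c,w')$

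```
Input: c ≤ m, and w' in B_c with a light link to the server v of VNF c+1
Output: a light schedule that puts VNF c on w' and moves no later VNF
if VNF c is on w' then return;
if c ≤ M then
    In one slot, move VNFs 1,...,c onto a light path
        through B_1,...,B_c that ends at w';
else
    Take a shortest path w_0,...,w_l in L(v) from the server of VNF c to w';
    for i = 1,...,l do
        Take a fork (z, y_1,...,y_M), (z, y'_1,...,y'_M)
            with y_M = w_{i-1} and y'_M = w_i, and put y_0 = z;
        for s = 1,...,M do Switch(c-s, y_{M-s});
        In one slot, move VNFs c-M+1,...,c onto y'_1,...,y'_M;
```

### D. Analysis of Algorithm 1

**Theorem 5.** *(Janson's inequality [13, Theorem 2.18]). Let $Z$ count the entirely light members of a family of nonempty link sets. Then $\mathbb P\{Z=0\}\le\exp(-(\mathbb EZ)^2/\Delta)$. Here $\Delta$ is the sum, over ordered pairs of intersecting members (equal pairs included), of the probability that both are entirely light.*

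We use it as follows. Let $J$ be a fixed digraph without isolated vertices, and assign disjoint nonempty server sets $A_q$ to its vertices $q$. A *light copy* chooses one server from each $A_q$ so that all arcs of $J$ become light links. For a nonempty set $F$ of arcs, put
$$\Phi(F)=p^{|F|}\prod_{q\text{ touched by }F}|A_q|.$$
The pairs of choices that share exactly the arcs $F$ contribute at most $(\mathbb EZ)^2/\Phi(F)$ to $\Delta$. Hence
$$\mathbb P\{\text{no light copy}\}\le\exp\left(-\Omega\left(\min_F\Phi(F)\right)\right).\tag{7}$$

Usually some vertices are *roots*, with $|A_q|=1$, and the others receive disjoint subsets of size $\Theta(U)$ of their pools. Let $\beta(F)$ be the number of independent cycles of $F$ after all roots are identified. Then $F$ touches at least $|F|-\beta(F)$ other vertices, so
$$\Phi(F)=\Omega\left(d^{|F|}U^{-\beta(F)}\right).\tag{8}$$

**Lemma 6.** *Let $d^{2M+1}\ge CU\log U$, where $C=C(I,M)$ is large enough. W.h.p. the following statements and their mirror images hold for every system of pools and all $M<c\le m$.*

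*(a) Every server has at least $d/(2I)$ light in-neighbors in every pool.*

*(b) Any $u\in B_m$ and $v\in B_{m+1}$ are joined by a path of $2M+3$ edges in the undirected bipartite graph formed by the light links from $B_m$ to $B_{m+1}$.*

*(c) $L(v)$ is connected for every $v\in B_{c+1}$.*

*(d) If $d^{(2M+1)k-1}\ge U^k\log^2U$ for a fixed integer $k\ge1$, each of these graphs has diameter at most $k$.*

*(e) If $d^{M+1}\ge U\log^2U$, then for any distinct $y\in B_{c-M+1}$ and $w'\in B_c$, some $z\in B_{c-M}$ has a light link to $y$ and a light path through the pools to $w'$.*

*Proof:* There are polynomially many choices of pools and roots, so a failure probability of $\exp(-\Omega(\log^2U))$ for each choice suffices.

Part (a) follows from the Chernoff bound. In (b) and (e), $J$ is a suitably directed path between two roots, with $l=2M+3$ and $l=M+1$ arcs respectively. By (8), $\Phi(F)=\Omega(\min\{d,d^l/U\})=\Omega(\log^2U)$, and (7) applies.

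For (c), condition on the vertex set $N$ of $L(v)$, where we may assume $|N|\ge d/(2I)$. This exposes no link that a fork could use. Fix $X\subset N$ with $1\le s=|X|\le|N|/2$. Let $J$ be a fork whose branches share only their start, with its two ends ranging over $X$ and $N\setminus X$.

A proper nonempty subset $F$ of its arcs is a union of disjoint paths, each containing at most one end, so $\Phi(F)=\Omega(sd)$. For the whole fork,
$$\Phi=\Omega(s\,d\,U^{2M-1}p^{2M})=\Omega(s\,d^{2M+1}/U).$$
For large $C$, the probability that no edge of $L(v)$ leaves $X$ is therefore at most $U^{-(2I+4)s}$. Summing over $s$, at most $U^s$ sets $X$, at most $U$ servers $v$ and at most $U^{2I}$ systems of pools gives $o(1)$.

For (d), take as roots $v$ and two distinct servers $w_0,w_k\in B_c$. Let $J$ have further vertices $w_1,\dots,w_{k-1}$ in $B_c$, a *spoke* from each of these to $v$, and a fork for each pair $w_{i-1},w_i$. Each fork is a path of $2M$ arcs with its own inner vertices.

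Suppose that $F$ contains $g$ complete forks and $\sigma$ spokes, and identify the roots. The spokes and incomplete forks form a forest, so $\beta(F)\le g$. The forks alone contain a cycle only if $g=k$, and then exactly one. There are two cases:

- If $g<k$, then $\beta\le\sigma$, so $|F|\ge2Mg+\sigma\ge(2M+1)\beta$.
- If $g=k$, then $\beta\le\sigma+1$, so $|F|\ge2Mk+\beta-1$, with $\beta\le k$.

Since $d\le U$, (8) gives
$$\Phi(F)=\Omega\left(\min\left\{d,\ \frac{d^{2M+1}}U,\ \frac{d^{(2M+1)k-1}}{U^k}\right\}\right).$$
The hypothesis implies $d^{2M+1}/U\ge d^{1/k}$, so all three terms are $\Omega(\log^2U)$. When $w_0,w_k$ are vertices of $L(v)$, a light copy joins them by $k$ edges. ■

**Theorem 7.** *The following hold w.h.p.*

*(a) If $p\ge(C\log U)^{1/(2M+1)}U^{-2M/(2M+1)}$, with $C$ as in Lemma 6, then $D(p)<\infty$.*

*(b) Let $p=U^{-a+o(1)}$ with $a$ in the range (1), and let $k=\lfloor1/\delta\rfloor+1$. Then $D(p)=O(\rho(1/k)^{I/2})$. If $1/\delta$ is an integer and $p\ge U^{-a}\log U$, this also holds with $k=1/\delta$.*

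*(c) If $p=U^{-a+o(1)}$ with $a<M/(M+1)$, then $D(p)=O(I^2)$.*

*Proof:* By Lemma 6(a), for any two light placements there is a third that shares no server with either. At the cost of a factor 2, it suffices to join disjoint placements $P$ and $Q$.

The paths required by Alg. 1 exist by Lemma 6(a) and (c). We check its correctness by induction on $c$. When Switch$(c-s,y_{M-s})$ is called, VNF $c-s+1$ is already on $y_{M-s+1}$, so the input condition holds. After the $M$ calls, the chain lies on the first branch of the fork. The next slot moves $M$ instances to the second branch, whose end has a light link to $v$.

Take the path from $P_m$ to $Q_{m+1}$ given by Lemma 6(b). Move VNFs $m+1$ and $m$ alternately along it, using the mirrored algorithm for VNF $m+1$. After $2M+3$ calls, VNF $m+1$ is on $Q_{m+1}$. Then switch VNFs $m,m-1,\dots,1$ to their servers in $Q$, and do the same for $m+2,\dots,I$ with the mirrored algorithm. This proves (a).

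If $S_c$ is a nondecreasing bound on the slots used by a call with index $c$, this schedule has length at most
$$(2M+3)S_m+2(S_1+\dots+S_m).\tag{9}$$

For (b), we have $d^{(2M+1)k-1}/U^k=d^{k\delta-1+o(1)}$, which exceeds $\log^2U$ if $k\delta>1$. If $k\delta=1$ and $d\ge U^{1/r}\log U$, the same ratio is at least $\log^{rk}U\ge\log^2U$. So Lemma 6(d) applies, and we may take $S_c=1$ for $c\le M$ and
$$S_c=k(1+S_{c-1}+\dots+S_{c-M})\qquad(c>M).$$
Here $kM>1$, since $k\delta\ge1$ and $\delta<M$. The numbers $S_c+k/(kM-1)$ satisfy the corresponding homogeneous recurrence, so $S_c=O(\rho(1/k)^c)$ by (2). Now use (9).

For (c), replace the case $c>M$ of Alg. 1 as follows. Let $y$ be the current server of VNF $c-M+1$, and take $z$ from Lemma 6(e). Call Switch$(c-M,z)$, and then move VNFs $c-M+1,\dots,c$ onto the path from $z$ to $w'$. We may now take $S_c=\lceil c/M\rceil$, and (9) is $O(I^2)$. ■

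**Corollary 8.** *The following hold w.h.p.*

*(a) The minimum level of a placement is $U^{-I/(I-1)+o(1)}$. For every placement attaining it, the least cap under which a schedule can move its middle VNF is $U^{-2M/(2M+1)+o(1)}$.*

*(b) If $p=U^{-a+o(1)}$ with $a$ in the range (1), then $D(p)=\Omega(\rho(\delta)^{I/2})$.*

*(c) For every fixed integer $k$ with $kM\ge2$,*
$$D\left(U^{-\frac{2Mk-1}{(2M+1)k-1}}\log U\right)=\Theta\left(\rho(1/k)^{I/2}\right).$$

*Proof:* For (a), let $\epsilon=o(1)$ be the failure probability in Theorem 2 at $p=U^{-2M/(2M+1)}/\log U$. Choose $\omega\to\infty$ with $\omega\epsilon\to0$ and $\omega\le\log U$, and define $p_0$ by $U^Ip_0^{I-1}=\omega$. Then $p_0\le1/U\le p$ for large $U$.

Apply (7) at cap $p_0$ to a path through $I$ nearly equal parts. We have $\Phi(F)=\Omega(U(Up_0)^{|F|})=\Omega(\omega)$, so w.h.p. some placement has level at most $p_0$. By the first moment bound, w.h.p. none has level at most $U^{-I/(I-1)}/\log U$.

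The expected number of placements of level at most $p_0$ that violate the conclusion of Theorem 2 at cap $p$ is at most $\omega\epsilon=o(1)$. This gives the lower bound on the cap. The upper bound follows from Theorem 7(a), since Lemma 6(a) supplies a light placement with a different middle server.

For (b), Theorem 4 holds for almost all light placements, and again some light placement has a different middle server. In (c) we have $\delta=1/k$, so (b) and Theorem 7(b) match. ■

For $M=1$, the exponents $a=3/5$ and $5/8$ in (c) give the bases 2 and 3. For $M=2$, the exponent $3/4$ gives the golden ratio.

## V. Migration of a Scaled Chain

We now allow $x$ instances per VNF and take $M=1$, the budget used in the experiments of [1]. An instance of an inner VNF needs $2x$ light links at its destination.

**Theorem 9.** *Fix $x\ge1$ and $I\ge4$. Let $M=1$ and $p=U^{-a+o(1)}$ with $0<a<1/x$, and put $a_x=\frac{x+1}{x(x+2)}$.*

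*(a) If $a>a_x$, no light schedule from a typical start moves an instance of any of the VNFs $2,\dots,I-1$.*

*(b) If $1/(2x)<a<a_x$, then w.h.p. $D(p)\le C^I$ for some $C=C(x,a)$. From a typical start, every light schedule that moves an instance of VNF $m$ takes at least $\gamma^{\lfloor I/2\rfloor-1}$ slots, where $\gamma=xa/(1-xa)>1$.*

*(c) If $a<1/(2x)$, then w.h.p. $D(p)\le xI(I+1)$.*

*Proof:* For fixed $e$ and $n$, the expected number of sets of $e$ new light links that touch $n$ new servers is $O(U^np^e)$. So, for a typical start $P$, every set $H$ of new light links, up to any fixed size, satisfies
$$n(H)\ge a\,e(H).\tag{10}$$
In particular, no new light link joins two servers of $P$.

*Freezing.* Suppose that the first move among VNFs $2,\dots,I-1$ takes an instance of VNF $j$ to a server $w$. By mirroring, assume $j\le I-2$. The $x$ links from $w$ to VNF $j+1$ are new and end in $P$, so $w$ is new. These links and $w$ contribute $1-xa$ to $n-ae$.

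Each of the $x$ current servers $z$ of VNF $j-1$ has light links to $w$ and to all original servers of VNF $j$. If $z$ is new, include these $x+1$ links, for a contribution of $1-(x+1)a$. Otherwise include only $zw$, for a contribution of $-a\le1-(x+1)a$. In total,
$$n-ae\le x+1-x(x+2)a.$$
For $a>a_x$ this contradicts (10), which proves (a).

*The lower bound in (b).* Stop the schedule after the first step, say step $t$, that moves an instance of VNF $m$ or $m+1$. After mirroring if necessary, this instance belongs to VNF $h-1$, where $h-1\ge\lfloor I/2\rfloor$, and VNF $h$ has not moved. We may assume $t\le\gamma^I$, so (10) applies to all sets of new links used. Define $V_j$ and $E_j$ as in Lemma 3. The destination of the last move is new, as above, so $|V_{h-1}|\ge1$.

Fix $j\le h-2$. For each $u\in V_j$, mark its $x$ outgoing links at the first time $\tau_u$ when it hosts a VNF in $[j,h)$. For each $v\in V_{j+1}$, mark its $x$ incoming links at the first time $\tau'_v$ when it hosts a VNF in $[j+1,h)$. All marked links lie in $E_j$.

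If $uv$ were marked twice, its use at time $\tau_u$ would give $\tau'_v\le\tau_u$, and its use at time $\tau'_v$ would give $\tau_u\le\tau'_v$. Two servers would then receive instances in one slot, contrary to $M=1$. Hence, by (10),
$$|V_j|\ge a|E_j|\ge xa\,(|V_j|+|V_{j+1}|).$$
Thus $|V_j|\ge\gamma|V_{j+1}|$, and $t\ge|V_1|\ge\gamma^{h-2}$.

*Setup for the upper bounds.* Form pools as in Sec. IV-C. There are at most $U^{2xI}$ systems. By the Chernoff bound, w.h.p. any $x$ servers have $\Omega(Up^x)$ common light in-neighbors in every pool. As before, it suffices to join disjoint placements, at the cost of a factor 2.

Let $Y$ be the current server set of VNF $c+1$, with $Y=\emptyset$ if $c=I$. We construct a procedure Set$(c,X')$. It takes a set $X'\subseteq B_c$ of $x$ servers with light links to all of $Y$, and puts VNF $c$ on $X'$ without moving later VNFs. Calling it for $c=I,\dots,1$ reaches the target.

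*The upper bound in (c).* W.h.p. any $2x$ servers have $\Omega(Up^{2x})$ common light in-neighbors in every pool. Let $X_j$ be the current set of VNF $j$, and put $X'_c=X'$. For $j=c-1,\dots,1$, choose a set $X'_j\subseteq B_j$ of $x$ common light in-neighbors of $X_{j+1}\cup X'_{j+1}$.

For $j=1,\dots,c$ in turn, move the instances on $X_j\setminus X'_j$ to $X'_j\setminus X_j$, one at a time. Every placement is light, and at most $xc$ slots are used. Summing over $c$ and doubling gives (c).

*The upper bound in (b).* Put $\mu=1-xa$ and $\theta=x\max\{0,(x+1)a-1\}$. Since $a<a_x$, we have $\theta<\mu$. Fix an integer $k>x\mu/(\mu-\theta)$.

We claim that w.h.p., for all $c\ge2$, all $Y$ and all disjoint $x$-sets $X,X'\subseteq B_c$, there are distinct servers $w_1,\dots,w_{k+x}\in B_c$ such that:

- the first $x$ form $X$ and the last $x$ form $X'$;
- each *intermediate* server $w_i$, $x<i\le k$, has light links to all of $Y$;
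- each of the $k$ *windows* $\{w_i,\dots,w_{i+x}\}$ has $x$ common light in-neighbors in $B_{c-1}$.

Apply (7) with roots $X\cup X'\cup Y$, giving each window its own $x$ in-neighbors. We show that the exponent of $U$ in every $\Phi(F)$ is positive.

Suppose that $F$ touches $n$ intermediate vertices. Each contributes at least $\mu$ to the exponent, together with its arcs to $Y$. A touched in-neighbor, with its arcs, also contributes at least $\mu$, unless all its $x+1$ arcs lie in $F$. In that case call its window *full*. The in-neighbors of a full window contribute at least $-\theta$ in total.

If $n=k-x$, the exponent is at least $(k-x)\mu-k\theta>0$. Otherwise some intermediate vertex is untouched, and no full window contains it. Assign each full window before it to that window's last vertex, and each full window after it to that window's first vertex. These are distinct touched intermediate vertices, so there are at most $n$ full windows. The exponent is then at least $n(\mu-\theta)$ if $n>0$, and at least $\mu$ if $n=0$. A union bound proves the claim.

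Set$(1,X')$ takes at most $x$ direct moves. For $c\ge2$, if $X'$ meets the current set $X$, pass through a set of common light in-neighbors of $Y$ that is disjoint from both. Between disjoint sets, treat the windows in order. For window $i$, use Set to put VNF $c-1$ on its common in-neighbors, and then move the instance on $w_i$ to $w_{i+x}$. The number of slots satisfies $S_c\le2k(S_{c-1}+1)$, which gives $D(p)\le C^I$. ■

## VI. Discussions

### A. Consequences for Online Placement

The lower bounds cover all schedules, so they apply to every learning algorithm, even one that is told the loads. Schedules are reversible. Thus, in the setting of Corollary 8, any run that moves the middle VNF and ends at an optimal placement passes through level at least $U^{-2M/(2M+1)+o(1)}$.

Time can partly replace migration capacity. The barrier exponent $2M/(2M+1)$ for budget $M$ is exactly the exponent below which budget $2M$ needs only $O(I^2)$ slots.

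### B. Role of the Assumptions

The restriction to one instance per server is essential. Suppose that a server can hold two instances and that traffic within a server is free. Moving VNF 1 onto the server of VNF 2, then VNF 2 onto that of VNF 3, and so on, advances the chain along any light path that extends it. Freezing then fails.

Uniformity of the loads is only a normalization. For any common continuous distribution, the results hold with levels measured as quantiles. Independence is used throughout, so the results do not cover logical links that share physical links, as in a fat tree.

### C. Remaining Gaps

Theorems 2 and 7(a) leave a gap of order $(\log U)^{1/(2M+1)}$ in the location of the barrier. Outside the caps of Corollary 8(c), we do not determine the exact base. It lies between $\rho(\delta)$ and $\rho(1/k)$, with $k=\lfloor1/\delta\rfloor+1$. By (2), both lie in $[1/\delta,\,1/\delta+2)$, so their ratio tends to 1 at the barrier. We do not claim that the quadratic bounds or the bases in Theorem 9 are optimal, and we leave open the case where both $M$ and $x$ exceed 1.

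## VII. Concluding Remarks

A migration budget limits both the speed of a service chain and the placements it can reach under a congestion cap. For unit-capacity servers with independent random link loads, this paper identifies a frozen phase, an exponentially slow phase and a fast phase. With one instance per VNF, the boundaries are at load levels $U^{-2M/(2M+1)+o(1)}$ and $U^{-M/(M+1)+o(1)}$. Between them, migration time is exponential in the chain length, and the recursive algorithm is optimal up to a constant factor at infinitely many caps.
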